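# On χ² convergence rates implied by prior concentration

Claude

*Autonomous unpublished manuscript*

## Summary

Prior concentration on Kullback–Leibler neighbourhoods of the true density $f_0$ yields a density estimator that converges in the same divergence. Here we determine what concentration on χ² neighbourhoods yields in the χ² distance $d_2$. For $n$ independent observations and any prior $\Pi$, put $r_n=\{\int(d_2(f,f_0)+1/n)^{-2}\,\Pi(\mathrm df)\}^{-1/2}$. We construct an estimator whose χ² risk is at most a constant times $r_n+r_n^2$ when its tuning parameter equals $r_n$. In the worst case over priors with a prescribed lower bound $p(\beta)\le1/2$ on the mass of χ² balls of radius $\beta$, the resulting rate is optimal as long as it is bounded. Such a lower bound guarantees a uniformly consistent estimator if and only if $\int_0^1p(\beta)\beta^{-3}\mathrm d\beta=\infty$. For a list of $N\ge2$ densities containing $f_0$, the worst-case minimax χ² risk is of order $\sqrt N/n+N/n^2$, whereas mixtures of these densities can be forced to have risk of order at least $N/n$.

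*Key words:* Aggregation; Chi-squared distance; Predictive density; Prior concentration; Rates of convergence.

## 1. Introduction

Most asymptotic results in Bayesian nonparametrics start from an assumption on the prior mass near the true density $f_0$. For the posterior to converge in Hellinger distance, a second assumption is added, involving metric entropy (Ghosal, Ghosh & van der Vaart, 2000) or a sum of square roots of prior probabilities (Walker, 2004). For point estimation, prior mass is enough. Barron (1987) showed that if $f_0$ is in the Kullback–Leibler support of the prior, then the average of the successive predictive densities converges to $f_0$ in Kullback–Leibler risk. The quantitative form of his argument underlies the entropy bound of Yang & Barron (1999). It also gives the rate $(\log N)/n$ for aggregating $N$ densities (Yang, 2000; Catoni, 2004), whose high-probability counterpart for arbitrary densities was found by Compton *et al.* (2026).

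Lijoi, Prünster & Walker (2007) proposed measuring prior concentration by the stronger χ² distance. They used it to bound a negative moment of the marginal likelihood, and they stated their conclusions in Hellinger distance. It is natural to ask whether the stronger assumption gives a stronger conclusion: does χ² prior concentration produce an estimator converging in χ², and how fast? This loss has a direct meaning. It is the variance of the importance weights when the estimate is used as a proposal for $f_0$ (Agapiou *et al.*, 2017). It has been studied for histogram-type estimators by Györfi *et al.* (1998) and on finite alphabets by Kamath *et al.* (2015). We know of no earlier general bound for it in terms of prior mass or covering numbers.

The answer differs sharply from the Kullback–Leibler case. Membership of the χ² support does not ensure consistency, whatever estimator is used. The rate that can be guaranteed is determined by an inverse-square potential of the prior, and this leads to an integral test. If χ² balls of radius $\beta$ are known only to have mass at least of order $\beta^{d/2}$, as in a regular $d$-dimensional model, uniform consistency is guaranteed exactly when $d\le4$. Moreover, the sum of square roots of prior probabilities, whose logarithm enters Hellinger rates, enters χ² rates linearly.

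Section 2 describes the estimator and states the upper and lower bounds. Section 3 treats three classes of priors, and Section 4 discusses the scope of the results. The main proofs are in the Appendix.

## 2. Bounds for the χ² risk

### 2.1. Background and notation

Let $\mathbb F$ be the set of probability densities with respect to a σ-finite measure $\lambda$ on a Polish space $\mathbb X$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\lambda)$. The Hellinger distance is $h(f,g)=\|\sqrt f-\sqrt g\|$, and the χ² distance is

$$d_2(f,f_0)=\int\frac{f_0^2}{f}\,\mathrm d\lambda-1,$$

with $0/0=0$. The observations $X_1,X_2,\ldots$ are i.i.d. from $f_0$, and $E_0$ denotes expectation. The risk of an estimator $\hat f_n$, based on $n\ge1$ observations and taking values in $\mathbb F$, is $E_0\,d_2(\hat f_n,f_0)$.

Let $\Pi$ be a prior on $\mathbb F$, and fix finite versions of the densities such that $(f,x)\mapsto f(x)$ is measurable. The χ² concentration function is

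$$\pi_{f_0}(\beta)=\Pi\{f:d_2(f,f_0)\le\beta\}.$$

The density $f_0$ is in the χ² support of $\Pi$ if $\pi_{f_0}(\beta)>0$ for all $\beta>0$. Define $r_n(f_0)\in[1/n,\infty]$ by

$$\frac1{r_n(f_0)^2}=\int\frac{\Pi(\mathrm df)}{\{d_2(f,f_0)+1/n\}^2}=\int_0^\infty\frac{2\pi_{f_0}(\beta)}{(\beta+1/n)^3}\,\mathrm d\beta.\tag{1}$$

In particular,

$$r_n(f_0)\le\inf_{\beta\ge0}\frac{\beta+1/n}{\sqrt{\pi_{f_0}(\beta)}}.$$

This should be compared with Barron's Kullback–Leibler bound, which for the same neighbourhoods gives $\beta+n^{-1}\log\{1/\pi_{f_0}(\beta)\}$.

The ordinary predictive density is unsuitable for χ² loss. Let $\Pi$ give equal mass to the uniform densities on $[0,2]$ and on $[0,1]$, and let the first be true. With probability $2^{-n}$ all observations fall in $[0,1]$, and the predictive then gives $(1,2]$ the mass $1/\{2(1+2^n)\}$. Its risk is therefore at least $(1-2^{-n})/2$.

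### 2.2. The upper bound

Fix $n$ and a tuning parameter $\varepsilon>0$. We define finite measures $\Lambda_k$ on $\mathbb F$, with total masses $W_k$, starting from $\Lambda_0=n\varepsilon\Pi$. Given $\Lambda_k$, set

$$s_k=\frac1{W_k}\int\sqrt f\,\Lambda_k(\mathrm df),\qquad u_k=s_k^2+\int(\sqrt f-s_k)^2\,\Lambda_k(\mathrm df),\qquad D_k=1-\|s_k\|^2,$$

and

$$\Lambda_{k+1}(\mathrm df)=\Bigl(1-\frac{D_k}2\Bigr)\frac{\sqrt{f(X_{k+1})}}{s_k(X_{k+1})}\,\Lambda_k(\mathrm df)+\varepsilon\,\Pi(\mathrm df).\tag{2}$$

The ratio is read as 1 if its denominator is zero or infinite. Note that $0\le D_k<1$. The estimator is

$$\hat f_n=\frac{\bar u}{\int\bar u\,\mathrm d\lambda},\qquad\bar u=\frac1n\sum_{k=0}^{n-1}u_k.\tag{3}$$

Three ingredients are borrowed. The square root of the likelihood comes from Walker & Hjort (2001), and the averaging over $k$ from Barron (1987). Adding a multiple of the prior at each step is the fixed-share device of Herbster & Warmuth (1998).

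The new ingredient is the mass $W_k$. The function $u_k$ is the squared mean of $\sqrt f$ under $\Lambda_k/W_k$, plus $W_k$ times its variance. If $W_k=1$, this is the mean of $f$. If $W_k>1$, it adds mass wherever the plausible densities disagree. The factor $1-D_k/2$ reduces $W_k$ in proportion to the mass so added, which caps the total.

**Theorem 1.** *For every prior $\Pi$, every $f_0\in\mathbb F$, every $n\ge1$ and every $\varepsilon>0$, the estimator (3) satisfies*

$$E_0\,d_2(\hat f_n,f_0)\le100\,(1+4\varepsilon)\Bigl\{\varepsilon+\frac{r_n(f_0)^2}{\varepsilon}\Bigr\}.$$

Thus, if $r_n(f_0)\le r$, the choice $\varepsilon=r$ gives risk at most $200r(1+4r)$. No assumption is made on likelihood ratios, supports or entropy. We have not tried to optimize the constants.

### 2.3. The lower bound

Let $p:[0,\infty)\to[0,1/2]$ be nondecreasing and not identically zero. Define $r_n(p)$ by the last integral in (1), with $p$ in place of $\pi_{f_0}$. The best guarantee available from the information that $\pi_{f_0}\ge p$ is

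$$M_n(\Pi,p)=\inf_{\hat f_n}\ \sup\bigl\{E_0\,d_2(\hat f_n,f_0):\ \pi_{f_0}(\beta)\ge p(\beta)\text{ for all }\beta\ge0\bigr\}.$$

The infimum is over all estimators, which may depend on $\Pi$ and $p$. Here and below, lower bounds are for $\mathbb X=[0,2]$ with Lebesgue measure.

**Theorem 2.**

(i) *For every $\Pi$ and $n$, $M_n(\Pi,p)\le200\,r_n(p)\{1+4r_n(p)\}$.*

(ii) *For every $n$ there is a prior $\Pi$, depending on $n$ and $p$, such that $M_n(\Pi,p)\ge\min\{r_n(p),1\}/60$.*

(iii) *If*

$$\int_0^1\frac{p(\beta)}{\beta^3}\,\mathrm d\beta=\infty,\tag{4}$$

*then $M_n(\Pi,p)\to0$ for every $\Pi$. If (4) fails, there is a single prior $\Pi$ with $\inf_nM_n(\Pi,p)>0$.*

For example, suppose that $p(\beta)\asymp\beta^{d/2}$ near zero. The worst-case risk is of order $n^{d/4-1}$ for $d<4$, and of order $(\log n)^{-1/2}$ for $d=4$. For $d>4$ it does not tend to zero.

Theorem 2 concerns uniform convergence. If only the support condition is assumed, even pointwise convergence is impossible.

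**Theorem 3.** *Let $\Pi$ be the random histogram on $[0,2]$ which uses $2^m$ equal bins with positive probability for each $m\ge1$, and has uniformly distributed bin probabilities given $m$. Every square-integrable density is in the χ² support of $\Pi$. For every sequence of estimators, there is a square-integrable $f_0$ at which $d_2(\hat f_n,f_0)$ does not converge to zero in probability.*

## 3. On the determination of the rate

### 3.1. Finitely many densities

**Corollary 1.** *Let $N\ge2$.*

(i) *Let $f_1,\ldots,f_N$ be any densities, let $\delta\ge0$, and take the uniform prior on them with $\varepsilon=\sqrt N(\delta+1/n)$. The risk of (3) is at most $200\varepsilon(1+4\varepsilon)$ whenever $\min_jd_2(f_j,f_0)\le\delta$.*

(ii) *For every $n$ there are $N$ densities over which every estimator has maximum risk at least*

$$e^{-1}\Bigl\{\Bigl(1+\frac{\sqrt N-1}{n+1}\Bigr)^2-1\Bigr\}.$$

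*Over the same densities, every estimator with values in their convex hull has maximum risk at least $(N-1)/\{e(n+1)\}$.*

(iii) *If $N$ is a power of 4 and $0<\delta\le N^{-1/2}$, there are $N$ densities such that, for every $n$, every estimator has maximum risk at least $2\sqrt N\delta/9$ over the class in* (i).

Part (i) follows from Theorem 1, since $r_n(f_0)\le\varepsilon$. Taking $\delta=0$, the worst-case minimax rate for $N$ densities is $\sqrt N/n+N/n^2$, with no logarithmic factor. By (ii), this rate is out of reach of mixtures of the $f_j$. These include all predictive densities from priors on the list, their tempered versions and their averages over time.

Part (i) is also the χ² counterpart of the Yang–Barron bound. A class covered by $N(\delta)$ χ² balls of radius $\delta$ has minimax risk at most a constant times $\rho+\rho^2$, where $\rho=\inf_\delta(\delta+1/n)\sqrt{N(\delta)}$. By (iii), the factor $\sqrt{N(\delta)}$ cannot be removed from the approximation term.

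### 3.2. Sums of square roots of prior probabilities

Let $A_1,A_2,\ldots$ be disjoint sets of positive prior mass and total mass one. Suppose there are densities $f_j$ with $d_2(f_j,f)\le\delta$ for all $f\in A_j$, and put

$$K_\delta=\sum_j\Pi(A_j)^{1/2}.$$

This is the quantity of Walker (2004), with χ² balls in place of Hellinger balls.

**Corollary 2.**

(i) *Suppose $K_\delta<\infty$. Apply (3) with the prior giving mass $\Pi(A_j)^{1/2}/K_\delta$ to $f_j$, and with $\varepsilon=K_\delta(\delta+1/n)$. For $f_0\in A_j$, the risk is at most*

$$100(1+4\varepsilon)(\delta+1/n)\bigl\{K_\delta+\Pi(A_j)^{-1/2}\bigr\}.$$

*Its average over $f_0\sim\Pi$ is at most $200\varepsilon(1+4\varepsilon)$.*

(ii) *Let $(\omega_j)$ be probability weights and $K=\sum_j\sqrt{\omega_j}$. For every $n$ there are densities $f_j$ such that, under the prior giving mass $\omega_j$ to $f_j$, every estimator has average risk at least*

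$$e^{-1}\Bigl\{\Bigl(1+\frac{K-1}{n+1}\Bigr)^2-1\Bigr\}.$$

*If $K=\infty$, one choice of the $f_j$ makes the average risk infinite for all $n$.*

Part (i) follows from Theorem 1, because $r_n(f_0)^2\le K_\delta(\delta+1/n)^2\,\Pi(A_j)^{-1/2}$ for the modified prior.

Square-root summability was introduced as a sufficient condition for Hellinger consistency. Corollary 2 gives it an exact meaning. The Bayes χ² risk of a discrete prior tends to zero for every choice of its atoms if and only if the square roots of its weights are summable.

### 3.3. Finite-dimensional priors

The priors that attain the lower bounds put much more mass on Hellinger balls than on χ² balls. When the two masses are comparable, the restriction to four dimensions disappears. To exploit this, we spend $m$ observations on forming the measure of Walker & Hjort (2001),

$$Q_m(\mathrm df)\propto\prod_{i=1}^m\sqrt{f(X_i)}\ \Pi(\mathrm df),$$

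taking $Q_m=\Pi$ if it cannot be normalized.

**Theorem 4.** *Apply (3) to $X_{m+1},\ldots,X_{m+n}$ with $Q_m$ as the prior. The bound of Theorem 1 then holds with $r_n(f_0)^2$ replaced by*

$$\frac{\int e^{-mh^2(f,f_0)/4}\,\Pi(\mathrm df)}{\int e^{-md_2(f,f_0)}\{d_2(f,f_0)+1/n\}^{-2}\,\Pi(\mathrm df)}.$$

*For $m=n$ this is at most $4eL_n/n^2$, where*

$$L_n=\frac{\int e^{-nh^2(f,f_0)/4}\,\Pi(\mathrm df)}{\pi_{f_0}(1/n)}.$$

The ratio $L_n$ plays the role of the prior mass ratios in Theorem 2.4 of Ghosal *et al.* (2000). As an example, take a model $\{f_\theta\}$ with $\theta\in\mathbb R^d$ and $f_0=f_{\theta_0}$. Let the prior have a bounded density that is bounded away from zero near $\theta_0$. Suppose that, for some positive $a$, $c$ and $C$,

$$h^2(f_\theta,f_0)\ge c\min(|\theta-\theta_0|^a,1)\ \text{ for all }\theta,\qquad d_2(f_\theta,f_0)\le C|\theta-\theta_0|^a\ \text{ near }\theta_0.$$

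The numerator of $L_n$ is $O(n^{-d/a})$, and its denominator is at least of that order. Hence $\varepsilon=1/n$ gives χ² risk $O(1/n)$ in every fixed dimension.

## 4. Discussion

The estimator needs a tuning parameter, and this cannot be avoided. Take the densities $g_0,f_1,\ldots,f_N$ of Lemma 3 below with $\gamma=1/(n+1)$. Give prior mass $1/2$ to $g_0$ and $1/(2N)$ to each $f_j$. Then $r_n(g_0)\le\sqrt2/n$ and $r_n(f_j)\le\sqrt{2N}/n$. By Lemma 3(iii), an estimator with risk at most $\varepsilon$ at $g_0$ has risk at least

$$e^{-1}\Bigl\{\frac{N}{(n+1)^2\varepsilon}-\frac2{n+1}\Bigr\}$$

at some $f_j$. So no estimator has risk within a universal multiple of $r_n(f_0)$ at all $f_0$ simultaneously, and the term $r_n(f_0)^2/\varepsilon$ in Theorem 1 has the right form. A trade-off of the same shape occurs for multi-armed bandits (Lattimore, 2015).

Theorem 1 gives no convergence for priors whose concentration function is exponentially small. This is the usual situation for infinite-dimensional exponential families and Pólya trees. Theorem 2 does not say that these particular priors fail. It says that χ² convergence cannot be deduced from such a concentration bound alone, so any proof must use further structure, such as control of likelihood ratios.

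## 5. Appendix

### A.1. Proof of Theorem 1

Write $r=r_n(f_0)$, and assume $r<\infty$, since otherwise there is nothing to prove. Put

$$\beta_f=d_2(f,f_0),\qquad\tilde\beta_f=\beta_f+1/n,\qquad\mathbb F_0=\{f:\beta_f<\infty\}.$$

Then $\Pi(\mathbb F_0)>0$, and each $f\in\mathbb F_0$ is positive almost everywhere on $\{f_0>0\}$. Since $\Lambda_k\ge\varepsilon\Pi$, the same is true of $s_k$, by Fubini's theorem.

For $f\in\mathbb F_0$, define

$$b=\sqrt f,\qquad t=f_0/\sqrt f,\qquad e_k=\|t-s_k\|^2,$$

all of which depend on $f$. We have $tb=f_0$ almost everywhere, $\|t\|^2=1+\beta_f$ and $\|t-b\|^2=\beta_f$. Since $\sqrt{f_0}$ is the geometric mean of $t$ and $b$,

$$|\sqrt{f_0}-t|\le|b-t|.\tag{5}$$

Let $w_k=w_k(f)\ge\varepsilon$ be the density of $\Lambda_k$ with respect to $\Pi$, as given by the recursion (2).

Directly from the definitions,

$$\int\|b-s_k\|^2\,\Lambda_k(\mathrm df)=W_kD_k,\qquad\int u_k\,\mathrm d\lambda=1-D_k+W_kD_k,$$

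where the first integral is over all of $\mathbb F$. Integrating (2) gives $W_{k+1}=W_k-W_kD_k/2+\varepsilon$. Hence, for every sample,

$$A:=\frac1n\sum_{k=0}^{n-1}W_kD_k=\frac2n(W_0-W_n+n\varepsilon)\le4\varepsilon.\tag{6}$$

The first lemma is a variant of the reciprocal likelihood calculation in Lemma 1 of Lijoi *et al.* (2007). Working with square roots produces an additional negative drift.

**Lemma 1.** *For $f\in\mathbb F_0$ and $0\le k\le n$,*

$$E_0\frac1{w_k}\le\frac{\tilde\beta_f}\varepsilon,\qquad\text{and moreover}\qquad\frac1n\sum_{k=0}^{n-1}E_0\frac{e_k}{w_k}\le\frac{2\tilde\beta_f^2}\varepsilon.$$

**Proof.** Drop the subscript $f$. Put $z=1/(w_{k+1}-\varepsilon)$ and $\mu_k=E_0(1/w_k)$. Expanding $e_k$ gives $2\langle t,s_k\rangle=2-D_k+\beta-e_k$. Therefore, by (2),

$$E_0(z\mid X_1,\ldots,X_k)=\frac{\langle t,s_k\rangle}{w_k(1-D_k/2)}=\frac1{w_k}\Bigl(1+\frac{\beta-e_k}{2-D_k}\Bigr)\le\frac{1+\beta-e_k/2}{w_k}.\tag{7}$$

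We have $1/w_{k+1}=\varphi(z)$, where $\varphi(z)=z/(1+\varepsilon z)$ is increasing and concave. Thus $\mu_{k+1}\le\varphi\{(1+\beta)\mu_k\}$. Now $\mu_0=1/(n\varepsilon)\le\tilde\beta/\varepsilon$, and

$$\varphi\Bigl\{(1+\beta)\frac{\tilde\beta}\varepsilon\Bigr\}=\frac{\tilde\beta}\varepsilon\cdot\frac{1+\beta}{1+(1+\beta)\tilde\beta}\le\frac{\tilde\beta}\varepsilon.$$

The first claim follows by induction.

Since $\varphi(z)\le z$, (7) also gives $E_0(e_k/w_k)\le2(\mu_k-\mu_{k+1}+\beta\mu_k)$. Averaging over $k$, we obtain the bound

$$\frac{2\mu_0}n+\frac{2\beta\tilde\beta}\varepsilon=\frac2\varepsilon\Bigl(\frac1{n^2}+\beta\tilde\beta\Bigr)\le\frac{2\tilde\beta^2}\varepsilon.\qquad∎$$

Define $\rho(f)=r^2/\tilde\beta_f^2$ and $\nu(\mathrm df)=\rho(f)\Pi(\mathrm df)$. By (1), $\nu$ is a probability measure on $\mathbb F_0$. By the Cauchy–Schwarz inequality,

$$\int\beta_f\,\mathrm d\nu\le\Bigl(\int\tilde\beta_f^2\,\mathrm d\nu\Bigr)^{1/2}\le r.\tag{8}$$

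**Lemma 2.** *For each $k$,*

$$\int\frac{f_0^2}{u_k}\,\mathrm d\lambda\le1+D_k+9\Bigl\{2W_kD_k+3r+\int(e_k+\beta_f)\frac\rho{w_k}\,\mathrm d\nu\Bigr\}.$$

**Proof.** Drop the subscript $k$, and let $\theta=\min(1,w/\rho)$. We first show that, $\lambda$-almost everywhere,

$$\frac{f_0^2}u\le2f_0-s^2+9\int\frac{(t-s)^2+(t-b)^2}\theta\,\mathrm d\nu.\tag{9}$$

If $s=0$, then $f_0=0$ outside a null set, and (9) is clear. So assume $s>0$.

Suppose that $f_0\le s^2$. Since $u\ge s^2$,

$$\frac{f_0^2}u\le2f_0-s^2+\frac{(s^2-f_0)^2}{s^2}\le2f_0-s^2+4(s-\sqrt{f_0})^2.$$

By (5), the last term is at most $8(t-s)^2+8(t-b)^2$. Averaging over $\nu$ and using $\theta\le1$ gives (9).

Suppose instead that $f_0>s^2$. Then

$$\frac{f_0^2}u=\frac{s^2}u(2f_0-s^2)+\frac{(f_0-s^2)^2}u\le2f_0-s^2+\frac{(f_0-s^2)^2}u.$$

Since $\theta\le1$ and $\theta\,\mathrm d\nu\le\mathrm d\Lambda$, we have $u\ge\int\theta\{s^2+(b-s)^2\}\,\mathrm d\nu$. Jensen's inequality gives

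$$\frac{(f_0-s^2)^2}u\le\int\frac{(tb-s^2)^2}{\theta\{s^2+(b-s)^2\}}\,\mathrm d\nu.$$

Now $tb-s^2=s(t+b-2s)+(b-s)(t-s)$. By the Cauchy–Schwarz inequality,

$$\frac{(tb-s^2)^2}{s^2+(b-s)^2}\le(t+b-2s)^2+(t-s)^2\le9(t-s)^2+2(t-b)^2.$$

This proves (9) in the second case.

Integrating (9) with respect to $\lambda$ yields

$$\int\frac{f_0^2}u\,\mathrm d\lambda\le1+D+9\int\frac{e+\beta_f}\theta\,\mathrm d\nu.$$

On $\{w<\rho\}$ we have $1/\theta=\rho/w$. On $\{w\ge\rho\}$ we have $\theta=1$ and $\mathrm d\nu\le\mathrm d\Lambda$, and we use $e+\beta_f\le2\|b-s\|^2+3\beta_f$. By (8), the integral over this second set is at most $2WD+3r$. ∎

**Proof of Theorem 1.** Let $\bar D$ be the average of $D_0,\ldots,D_{n-1}$, and let $B$ be the average of the last term in Lemma 2, including the factor 9. By Lemma 1, (6) and the identity $\rho\tilde\beta_f^2=r^2$,

$$E_0B\le9\Bigl(8\varepsilon+3r+\frac{3r^2}\varepsilon\Bigr)\le86\varepsilon+\frac{41r^2}\varepsilon,$$

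where we used $2r\le\varepsilon+r^2/\varepsilon$. By convexity of $u\mapsto1/u$,

$$1+d_2(\hat f_n,f_0)=\int\bar u\,\mathrm d\lambda\int\frac{f_0^2}{\bar u}\,\mathrm d\lambda\le(1-\bar D+A)(1+\bar D+B)\le1+2A+(1+A)B.$$

Since $A\le4\varepsilon$, the risk is at most $8\varepsilon+(1+4\varepsilon)(86\varepsilon+41r^2/\varepsilon)$. ∎

### A.2. Proof of Theorem 2 and of the lower bounds in Corollaries 1 and 2

Let $g_0$ be the uniform density on $(1,2]$. For an interval $I\subset[0,1]$ and $0<\gamma<1$, put

$$g_{I,\gamma}=(1-\gamma)g_0+\gamma\,1_I/|I|.$$

**Lemma 3.** *Let $I_1,I_2,\ldots$ be disjoint intervals, let $f_j=g_{I_j,\gamma}$, and let $R_j$ be the risk at $f_j$ of an arbitrary estimator.*

(i) *For probability weights $\omega_j$ with $K=\sum_j\sqrt{\omega_j}$,*

$$\sum_j\omega_jR_j\ge(1-\gamma)^n\bigl[\{1+\gamma(K-1)\}^2-1\bigr].$$

(ii) *If the estimator takes values in the convex hull of $f_1,\ldots,f_N$, then*

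$$\max_{j\le N}R_j\ge(1-\gamma)^n\gamma(N-1).$$

(iii) *If the estimator has risk at most $\varepsilon$ at $g_0$, then*

$$\max_{j\le N}R_j\ge(1-\gamma)^n\bigl(\gamma^2N/\varepsilon-2\gamma\bigr).$$

**Proof.** Under each $f_j$, all observations fall in $(1,2]$ with probability $(1-\gamma)^n$. Given this event, they are i.i.d. from $g_0$. Hence

$$R_j\ge(1-\gamma)^nE_{g_0}d_2(\hat f_n,f_j).$$

Let a density $q$ give mass $q_0$ to $(1,2]$ and mass $q_j$ to $I_j$. By the Cauchy–Schwarz inequality,

$$1+d_2(q,f_j)\ge\frac{(1-\gamma)^2}{q_0}+\frac{\gamma^2}{q_j}.\tag{10}$$

Since $q_0+\sum_{j\ge1}q_j\le1$, the same inequality shows that the $\omega$-average of the right side is at least $(1-\gamma+\gamma K)^2$. This proves (i).

If $q=\sum_{j\le N}\alpha_jf_j$ is a mixture, then $d_2(q,f_j)=\gamma(1/\alpha_j-1)$. The average over $j\le N$ is at least $\gamma(N-1)$, which proves (ii).

For (iii), let $z=1-q_0$. Then $z\le d_2(q,g_0)$, since $1+d_2(q,g_0)\ge1/q_0$. By (10), the average of $d_2(q,f_j)$ over $j\le N$ is at least $\gamma^2N/z-2\gamma$. Take $q=\hat f_n$ and apply Jensen's inequality under $g_0$. ∎

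With $\gamma=1/(n+1)$ we have $(1-\gamma)^n\ge e^{-1}$, so Corollaries 1(ii) and 2(ii) follow. If $K=\infty$, any fixed $\gamma$ gives infinite average risk for all $n$.

The remaining bounds use a nested family. Fix $0<\tau\le1/2$. Split $[0,1)$ into $4^l$ equal half-open intervals, called the intervals of level $l$. For such an interval $I$, put $g_I=g_{I,\tau2^{-l}}$.

Suppose that $I\subset J$, with levels $L\ge l$. Writing $\gamma=\tau2^{-L}$ and $\zeta=\tau2^{-l}$, we find

$$d_2(g_J,g_I)=\frac{(1-\gamma)^2}{1-\zeta}+\zeta-1\le3\tau2^{-l}.\tag{11}$$

Suppose next that $L\ge1$ and $\gamma\le1/(3n)$. Apply Lemma 3(i) with equal weights on the $4^L$ intervals of level $L$. Every estimator then satisfies

$$\max_{I\text{ of level }L}E_{g_I}d_2(\hat f_n,g_I)\ge\frac23\cdot2\gamma(2^L-1)\ge\frac{2\tau}3.\tag{12}$$

For Corollary 1(iii), take the $N=4^l$ densities of level $l$, and set $\tau=\sqrt N\delta/3$. By (11), every $g_I$ of a higher level belongs to the class. Now apply (12) with $L$ large.

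**Proof of Theorem 2.** Part (i) is Theorem 1 with $\varepsilon=r_n(p)$. The first assertion of (iii) follows, because (4) implies $r_n(p)\to0$ by monotone convergence.

For (ii), let $\tau=\min\{r_n(p),1\}/32$.

If $3\tau<1/n$, give prior mass $1/2$ to each of two densities in Lemma 3, with $\gamma=1/(2n)$. Both satisfy $\pi_{f_0}\ge1/2\ge p$. Lemma 3(i) gives

$$M_n(\Pi,p)\ge\frac{\sqrt2-1}{2n}\ge0.6\,\tau.$$

Otherwise, put $x_l=6\tau2^{-l}$, and let $L\ge1$ be the largest integer with $x_L\ge1/n$. Then $\tau2^{-L}<1/(3n)$. For $1\le l\le L$, give prior mass $p(x_l)$ to each $g_J$ of level $l$. Since $x_l\ge1/n$,

$$4^lp(x_l)=\frac{36\tau^2p(x_l)}{x_l^2}\le486\,\tau^2\int_{x_l}^{2x_l}\frac{2p(\beta)}{(\beta+1/n)^3}\,\mathrm d\beta.\tag{13}$$

These ranges of integration do not overlap. The total mass assigned is therefore at most $486\tau^2/r_n(p)^2<1/2$. Put the remaining mass on the density of level 0.

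Let $f_0=g_I$, where $I$ has level $L$. We check that $\pi_{f_0}\ge p$ in three ranges.

- If $\beta\ge3\tau$, then (11) at level 0 gives $\pi_{f_0}(\beta)\ge1/2\ge p(\beta)$.
- If $x_l/2\le\beta<x_l$ for some $1\le l\le L$, then (11) at level $l$ gives $\pi_{f_0}(\beta)\ge p(x_l)\ge p(\beta)$.
- If $\beta<x_L/2$, the atom at $f_0$ gives $\pi_{f_0}(\beta)\ge p(x_L)\ge p(\beta)$.

Hence (12) yields $M_n(\Pi,p)\ge2\tau/3$. In both cases the bound exceeds $\min\{r_n(p),1\}/60$.

Finally, suppose that (4) fails. Then $r_\infty^{-2}=\int_0^\infty2p(\beta)\beta^{-3}\mathrm d\beta$ is finite. Take $\tau=\min(r_\infty,1)/32$, and make the same construction using all levels $l\ge1$. Inequality (13) holds for every $l$ with $1/n$ replaced by zero, so the prior is well defined, and it does not depend on $n$. As above, every $g_I$ of level at least 1 has concentration function at least $p$. For each $n$, applying (12) with $L$ large gives $M_n(\Pi,p)\ge2\tau/3$. ∎

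### A.3. Proof of Theorem 3

Let $\mathbb D$ be the set of square-integrable densities on $[0,2]$. It is closed in $L_2$, and hence complete.

For $f_0\in\mathbb D$ and $0<\alpha<1$, the density $g=(1-\alpha)f_0+\alpha/2$ satisfies $d_2(g,f_0)\le\alpha/(1-\alpha)$. Its dyadic histograms $g_m$ are bounded below by $\alpha/2$ and converge to $g$ almost everywhere. By dominated convergence, $d_2(g_m,f_0)\to d_2(g,f_0)$. Also, $d_2(\cdot,f_0)$ is continuous in the bin probabilities at $g_m$. Therefore $f_0$ is in the χ² support.

Suppose now that $d_2(\hat f_n,f)\to0$ in probability under every $f\in\mathbb D$. Then $\mathbb D$ is the union of the sets

$$C_m=\bigl\{f\in\mathbb D:\ P_f\{d_2(\hat f_n,f)\le1\}\ge3/4\text{ for all }n\ge m\bigr\}.$$

These sets are closed. Indeed, if $f_i\to f$ in $L_2$, the laws of a sample of size $n$ converge in total variation. By Fatou's lemma, the event $\{d_2(\hat f_n,f)\le1\}$ contains the upper limit of the events $\{d_2(\hat f_n,f_i)\le1\}$.

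By Baire's theorem, some $C_m$ has non-empty interior in $\mathbb D$. Densities that vanish on some interval are dense in $\mathbb D$. So there are $f_*\in\mathbb D$, vanishing on an interval $J$, and $\delta>0$ such that $C_m$ contains every density within $L_2$ distance $2\delta$ of $f_*$.

Fix $n\ge m$, and split $J$ into $N$ equal intervals $I_j$. Put

$$\gamma=\delta(|J|/N)^{1/2},\qquad f_j=(1-\gamma)f_*+\gamma\,1_{I_j}/|I_j|.$$

For $N$ large, $\|f_j-f_*\|\le\gamma\|f_*\|+\delta\le2\delta$ and $n\gamma\le1/8$. Thus $f_j\in C_m$, and the laws of the sample under $f_j$ and $f_*$ differ by at most $1/8$ in total variation. It follows that

$$P_{f_*}\{d_2(\hat f_n,f_j)\le1\}\ge5/8.$$

On this event, $\int_{I_j}\hat f_n\ge\gamma^2/2$ by the Cauchy–Schwarz inequality. Summing over $j$, we obtain

$$E_{f_*}\int_J\hat f_n\ge\frac5{16}\,\delta^2|J|\qquad\text{for all }n\ge m.$$

On the other hand, $\int_J\hat f_n\le\min\{1,d_2(\hat f_n,f_*)\}$ because $f_*$ vanishes on $J$. The left side therefore tends to zero, which is a contradiction. ∎

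### A.4. Proof of Theorem 4

We keep the notation of A.1, and may assume that $\Pi(\mathbb F_0)>0$. Let $\ell(f)=\prod_{i\le m}\sqrt{f(X_i)}$. Almost surely, $\int\ell\,\mathrm d\Pi$ is positive, and it is finite because $E_0\{\ell(f)/\ell(f_0)\}\le1$.

Condition on $X_1,\ldots,X_m$ and apply Theorem 1. It suffices to bound the expectation of

$$\hat r^2=\frac{\int\ell\,\mathrm d\Pi}{\int\tilde\beta_f^{-2}\ell\,\mathrm d\Pi}.$$

Let $V=\int e^{-m\beta_f}\tilde\beta_f^{-2}\,\Pi(\mathrm df)$, and let $\mu$ be the probability measure on $\mathbb F_0$ with density $V^{-1}e^{-m\beta_f}\tilde\beta_f^{-2}$ with respect to $\Pi$. By Jensen's inequality,

$$\hat r^2\le\frac1V\iint e^{-m\beta_f}\,\frac{\ell(g)}{\ell(f)}\,\Pi(\mathrm dg)\,\mu(\mathrm df).$$

By independence, $E_0\{\ell(g)/\ell(f)\}=\langle t,\sqrt g\rangle^m$. From (5), $h^2(g,f_0)\le2\|t-\sqrt g\|^2+2\beta_f$. Hence

$$\langle t,\sqrt g\rangle=1+\frac{\beta_f-\|t-\sqrt g\|^2}2\le1+\beta_f-\frac{h^2(g,f_0)}4\le e^{\beta_f-h^2(g,f_0)/4}.$$

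It follows that $E_0\hat r^2\le V^{-1}\int e^{-mh^2(g,f_0)/4}\,\Pi(\mathrm dg)$, as claimed. For $m=n$, restricting the integral defining $V$ to $\{\beta_f\le1/n\}$ gives $V\ge n^2\pi_{f_0}(1/n)/(4e)$. ∎
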